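# Replication Layouts for Normalization of Microarray Data: Random Walks, Sphere Packing, and the Price of Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

Within-array replications allow a smooth systematic effect to be estimated even though every gene has its own nuisance parameter. When replicates are placed independently at random, each such parameter costs one data point. We study this price under other layouts, for Gaussian errors and minimax risk over a Sobolev ball. If the copies are related by finitely many fixed rigid motions on a square slide, then the layout defines an electrical network. The effective sample size per gene is asymptotically at most the reciprocal of its mean resistance to infinity, with equality under a connectivity condition and a Diophantine condition. The usual nonparametric rate therefore requires a transient random walk. Five fixed offsets are necessary for that rate, and five suitably chosen ones suffice. One rotation and one short shift parallel to a side suffice for almost every angle, but not for a quarter turn. If the layout may instead be tuned to the bandwidth, then the price falls below one data point. Its infimum over layouts, numbers of replicates, and degrees of smoothness lies between two sphere-packing constants. It is 1/2 on a line and between .2756 and .2757 on a slide.

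KEY WORDS: Diophantine approximation; Effective resistance; In-slide replications; Optimal design; Partial consistency; Pinsker constant; Self-calibration.

## 1. INTRODUCTION

A microarray measurement reflects both the gene that was printed and the conditions at its spot. Normalization must separate the two. Fan, Tam, Vande Woude, and Ren (2004) proposed doing so by comparing copies of the same clone within a slide, which requires no assumption on the gene effects. Fan, Peng, and Huang (2005) supplied the theory. For independent and identically distributed covariates, they showed that the systematic effects can be estimated at the usual rates although the gene effects cannot be estimated consistently. For the parametric component, they found that every gene effect costs one observation, and they described this as the minimum price.

The discussion of that article turned quickly to the placement of the copies. Sabatti (2005) stressed its implications for design. Craig (2005) objected that a printing robot cannot readily place duplicates at random. It repeats a template at an offset, or perhaps after a rotation by 90 degrees. Two questions were left open. Which mechanical layouts can replace randomization, and at what cost? And is random placement the best that can be done?

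To study these questions, we use model (8) of Fan et al. (2005), taking the covariate to be the position of the spot:

$$Y_{gi}=\alpha_g+m(X_{gi})+\varepsilon_{gi},\qquad g=1,\dots,G. \tag{1}$$

Here $i$ indexes the copies of gene $g$, the $\alpha_g$ are arbitrary, and the errors are independent $\mathrm N(0,\sigma^2)$. There are $n$ spots, at positions $X_{gi}\in\Omega=[-1/2,1/2]^D$. A slide has $D=2$. Write $e_\xi(x)=\exp(2\pi\mathrm i\,\xi\cdot x)$ and $\mathcal Ff(\xi)=\int f\,\overline{e_\xi}$. The spatial effect $m$ is the restriction to $\Omega$ of a function satisfying

$$\|m\|_s^2=\int(1+|\xi|^2)^s|\mathcal Fm(\xi)|^2\,d\xi\le Q,$$

where $s\ge2$ is an integer exceeding $D/2$, and $s$, $Q$, and $\sigma$ are known. Because constants are absorbed by the gene effects, we put $\|f\|_*^2=\min_a\int_\Omega(f-a)^2$ and

$$\mathcal R_G=\inf_{\widehat m}\sup_{\boldsymbol\alpha,m}\mathrm E\|\widehat m-m\|_*^2 .$$

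For a random layout, the expectation also averages over the positions.

The benchmark is the bound of Pinsker (1980). With $w(\xi)=(1-|\xi|^s)_+^2$, let

$$\Pi(v)=\min_{h>0}\Big\{Qh^{2s}+vh^{-D}\int w\Big\}=\Pi(1)\,v^{2s/(2s+D)}. \tag{2}$$

Without gene effects, $n$ uniformly spread observations have asymptotic minimax risk $\Pi(\sigma^2/n)$. We therefore define the effective sample size $n_e$ and the price $P_G$ of a nuisance parameter by

$$\mathcal R_G=\Pi(\sigma^2/n_e),\qquad P_G=(n-n_e)/G. \tag{3}$$

Our first result expresses $n_e$ for a mechanical layout through the resistance of an infinite network. The resistance gives a bound for every such layout, and the bound is attained under two explicit conditions. The recurrence theorem of Pólya (1921) then becomes a rule of design. Two fixed offsets give no consistency, three lose a power of $G$, four lose a logarithm, and five can attain the usual rate. For generic short offsets, the price is one plus the probability that a random walk returns to its origin. Our second result concerns the best layout. The price is at least one for every fixed placement distribution, but it is smaller for layouts tuned to the bandwidth, and its infimum is governed by sphere packing.

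Several parts of the argument have precedents. Variances in block designs are effective resistances (Tjur 1991), a fact used for microarrays by Bailey (2007). Barooah and Hespanha (2007) showed how such variances depend on the dimension of a graph, and Jochmans and Weidner (2019) studied fixed effects on general networks. In these works each vertex carries a separate parameter. In our problem there are uncountably many disconnected networks, tied together only by the smoothness of $m$. Diophantine conditions govern periodic boxcar deconvolution (Johnstone and Raimondo 2004; De Canditiis and Pensky 2006), and our preliminary estimator reduces the slide to a periodic problem of that kind. Jiang, Fan, and Fan (2010) treated highly correlated intensities. Model (1) also describes the calibration of a detector from shifted exposures (Kuhn, Lin, and Loranz 1991), for which Arendt, Fixsen, and Moseley (2000) compared shift patterns numerically. We know of no earlier minimax theory for these layouts.

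Section 2 treats rigid layouts, and Section 3 optimizes over all layouts. Section 4 applies the theory to offsets and rotations, and Section 5 discusses its limits. Proofs are given in the Appendix.

## 2. RIGID LAYOUTS AND ASYMPTOTIC PROPERTIES

### 2.1 The Network of a Layout

In this section $D=2$, and a *motion* is a rotation or a translation of the plane. A *rigid layout* consists of finitely many plates. Plate $j$ has a convex polygon $A_j$, a density $\pi_j>0$, and $I_j\ge2$ motions $\tau_{j1},\dots,\tau_{jI_j}$ that carry $A_j$ into $\Omega$. These are fixed as $G\to\infty$, and $\sum_j\pi_j|A_j|=1$.

Ignoring rounding, we divide $A_j$ into $\pi_j|A_j|G$ cells of equal area and of diameter $O(G^{-1/2})$. Each cell holds one gene. The gene at $u\in A_j$ is printed at $\tau_{j1}u,\dots,\tau_{jI_j}u$.

For every $u\in A_j$, occupied or not, and every $i<i'$, join $\tau_{ji}u$ to $\tau_{ji'}u$ by an edge of conductance $\pi_j/I_j$. We call the crossing of an edge a *step*. The points that can be reached from $x$ form a countable network of bounded degree. Let $L_x$ be its Laplacian, and put

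$$r(x)=\lim_{\eta\downarrow0}(L_x+\eta)^{-1}(x,x),\qquad \bar r=\int_\Omega r(x)\,dx .$$

Then $r(x)$ is the effective resistance from $x$ to infinity. It is finite exactly when the random walk on the network is transient (Lyons and Peres 2016, chap. 2).

**Theorem 1.** For every rigid layout, $\limsup_{G\to\infty}n_e/G\le1/\bar r$. In particular, if the walk is recurrent for a set of starting points of positive area, then $G^{s/(s+1)}\mathcal R_G\to\infty$.

### 2.2 The Exact Price

Consider vectors $t_1,\dots,t_M$ with $t_1,t_2$ linearly independent. Let $\Lambda=\mathbb Zt_1+\mathbb Zt_2$, let $\Lambda^*$ be the dual lattice, and let $\|y\|_{\mathbb Z}$ be the distance from $y$ to the nearest integer. Define

$$\delta(k)=\max_{j\le M}\|k\cdot t_j\|_{\mathbb Z},\qquad k\in\Lambda^*. \tag{4}$$

If $\delta(k)$ is small, then the wave $e_k$ is almost unchanged by all $M$ shifts and is hard to distinguish from gene effects. We use the following conditions.

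1. There are such vectors with $\sum_j|t_j|\le1/100$, and an integer $\ell$, with two properties. Every $x\in\Omega$ is within $\ell$ steps of the disc $\{|y|\le1/10\}$. Whenever $|x|\le1/5$, each $x+t_j$ is within $\ell$ steps of $x$.
2. For these vectors and some $p>2$, $\sum_{0<|k|\le K}\delta(k)^{-p}=O(K^2)$.

The shifts $t_j$ need not be printed, because they may arise by composing printed motions. Both conditions persist when plates are added. They are verified for concrete layouts in Section 4.

**Theorem 2.** If a rigid layout satisfies condition 1, then for all $K\ge1$,

$$\mathcal R_G\le C\Big\{K^{-2s}+\frac{K^2}{G}+\frac1G\sum_{0<|k|\le K}\delta(k)^{-2}\Big\}, \tag{5}$$

where $C$ does not depend on $G$ or $K$. If it also satisfies condition 2, then $\bar r<\infty$ and

$$\mathcal R_G=\Pi(\sigma^2\bar r/G)\{1+o(1)\}.$$

Thus $n_e/G\to1/\bar r$, and for duplicates the price tends to $2-1/\bar r$. The estimator is linear and has three steps.

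*Step 1.* Chain the observed contrasts to obtain differences of a periodic version of $m$, and invert these by Fourier series.

*Step 2.* Apply a large but fixed number of damped backfitting iterations, without smoothing.

*Step 3.* Smooth once, with an approximation to the Pinsker kernel.

Step 1 determines the rate. Step 2 averages the error of Step 1 along the random walk and yields the constant.

### 2.3 Slower Rates

Let $\Gamma$ be the group generated by the motions $\tau_{ji}\tau_{ji'}^{-1}$. If all of their angles are rational multiples of $2\pi$, then the translations in $\Gamma$ form a finitely generated subgroup of finite index. We call its rank as an abelian group the *rank* of the layout.

**Theorem 3.** For every rigid layout with rational angles, there is $c>0$ such that, for large $G$,

$$\mathcal R_G\ge c\times\begin{cases}1&\text{if the rank is at most }2,\\ G^{-s/(s+2)}&\text{if the rank is }3,\\ (\log G/G)^{s/(s+1)}&\text{if the rank is }4.\end{cases}$$

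These bounds hold however the genes are distributed among and within the plates.

## 3. OPTIMIZATION ACROSS LAYOUTS

We now allow any dimension $D$ and any deterministic or random layout with a fixed number $I\ge2$ of spots per gene. The layout may depend on $G$.

Let $V_D$ be the volume of the unit ball, and let $\Delta_D^{\rm lat}$ be the largest density of a lattice packing of equal balls. The linear programming bound of Cohn and Elkies (2003) for the density of packings is

$$\Delta_D^{\rm LP}=\inf_F\frac{2^{-D}V_D}{\mathcal FF(0)}.$$

The infimum is over real even continuous functions with $F(0)=1$, $\mathcal FF\ge0$, and $F(\xi)\le0$ for $|\xi|\ge1$. Both $F$ and $\mathcal FF$ must be $O\{(1+|\xi|)^{-D-\eta}\}$ for some $\eta>0$.

**Theorem 4.**

(a) If the vectors $(X_{g1},\dots,X_{gI})$ are drawn independently from a distribution that does not depend on $G$, then $\liminf P_G\ge1$. For independent uniform positions, $P_G\to1$.

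(b) For every $I$ and $s$, there are random layouts, depending on $G$, with $\limsup P_G<1$.

(c) Let $P^*$ be the infimum of $\limsup P_G$ over $I$, $s$, and all sequences of layouts. Then

$$\frac{1}{2^D\Delta_D^{\rm LP}}\le P^*\le\frac1{2^D\Delta_D^{\rm lat}}. \tag{6}$$

The left side also bounds $\liminf P_G$ from below for every $I$, $s$, and sequence of layouts.

Part (a) gives a precise sense in which one data point is the minimum price. Parts (b) and (c) show that it ceases to be so once the designer knows the bandwidth. Copies can then be placed at distances where the fine-scale variation of $m$ tends to cancel, so that little of it is lost to the gene mean.

For $D=1$, both packing constants equal 1, and $P^*=1/2$. For $D=2$, the hexagonal lattice and the numerical bound $\Delta_2^{\rm LP}\le.28868\pi$ of Cohn and Elkies (2003) give

$$.2756<P^*\le\frac{\sqrt3}{2\pi}<.2757 .$$

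The two sides of (6) also coincide for $D=8$ and $D=24$ (Viazovska 2017; Cohn, Kumar, Miller, Radchenko, and Viazovska 2017).

The lower bound in (6) is the Cassels–Montgomery argument for exponential sums (see Montgomery 1994), applied with a Cohn–Elkies function. The upper bound uses the duality between sampling lattices and packings, which goes back to Petersen and Middleton (1962).

## 4. EXAMPLES AND APPLICATION

### 4.1 Offsets

Suppose that duplicates are printed on a slide at $M$ fixed offsets. Plate $j$ is $\Omega\cap(\Omega-t_j)$, and its genes appear at $u$ and $u+t_j$. Let $p_M$ be the probability that simple random walk on $\mathbb Z^M$ returns to its origin.

**Theorem 5.**

(a) The best order of $\mathcal R_G$ attainable with $M$ fixed offsets is as follows.

| $M\le2$ | $M=3$ | $M=4$ | $M\ge5$ |
|---|---|---|---|
| $1$ | $G^{-s/(s+2)}$ | $(\log G/G)^{s/(s+1)}$ | $G^{-s/(s+1)}$ |

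(b) Let $M\ge5$, let the densities $\pi_j$ be equal, and let $t_j=u_j/N$, where $u_1,u_2$ are the coordinate vectors. For almost all $u_3,\dots,u_M\in(0,1)^2$, conditions 1 and 2 hold for all large integers $N$, and

$$\lim_{N\to\infty}\lim_{G\to\infty}P_G=1+p_M .$$

To see why the threshold is five, note that the network of $x$ lies in $\{a\in\mathbb Z^M:x+\sum a_jt_j\in\Omega\}$. The edges of the slide confine two directions, leaving a slab of dimension $M-2$, and transience requires three. Because $p_5\approx.135$, five generic short offsets retain about 86% of the effective sample size of random placement.

### 4.2 A Rotated Template

Now use two plates of duplicates. The first is $\Omega\cap\tau^{-1}\Omega$, printed at $u$ and $\tau u$, where $\tau$ is the rotation through $\theta$ about the center. The second is an offset plate whose offset $t\ne0$ is parallel to a side.

**Theorem 6.** Let $|t|$ be sufficiently small, depending on $\theta$. In parts (a)–(c), suppose that the rotation has finite order $q$.

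(a) If $q\in\{1,2,3,4,6\}$, then $\mathcal R_G$ does not tend to 0.

(b) If $q\in\{5,8,10,12\}$, then $\mathcal R_G\asymp(\log G/G)^{s/(s+1)}$.

(c) For all other $q$, conditions 1 and 2 hold, so that $\mathcal R_G\sim\Pi(\sigma^2\bar r/G)$ with $\bar r<\infty$.

(d) The conclusion of (c) also holds for almost every $\theta$.

Thus a quarter turn combined with one offset does not identify $m$. A turn of 45 degrees loses a logarithm, and a turn of 40 degrees attains the usual rate.

### 4.3 Shifted Exposures

Suppose that a detector views an unknown scene in $I$ exposures, with fixed shifts $0,t_1,\dots,t_{I-1}$. Let $\alpha_g$ be the log brightness of source $g$, and let $m$ be the log sensitivity of the detector. Grouping evenly spread sources by the exposures in which they appear gives a rigid layout with rectangular plates. Its rank is at most $I-1$, and its network contains all of the edges used in Section 4.1. Hence six exposures are necessary for the usual rate, and six suitably chosen exposures suffice.

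## 5. DISCUSSION

The price of a nuisance parameter is a property of the layout. For fixed rigid motions it is governed by a random walk, and too few motions change the rate of convergence. For layouts tuned to the bandwidth it can be less than one observation, but it cannot vanish.

The results have several limits. Transience is necessary for the usual rate, but we have proved sufficiency only under conditions 1 and 2. Some arithmetic condition is unavoidable, because an offset layout with $\delta(k)=0$ for one $k\neq0$ cannot detect $e_k$. The thresholds in Section 4 concern motions that stay fixed as $G$ grows. Our construction for the upper bound in (6) lets both $I$ and $s$ tend to infinity, and we have not found the optimal price for given $I$ and $s$. In the plane, $P^*=\sqrt3/(2\pi)$ would follow from sharpness of the Cohn–Elkies bound, which we do not assume. Finally, we have isolated the spatial effect and taken the errors to be independent even at nearby spots.

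## APPENDIX: PROOFS

By rescaling, take $\sigma=1$. Constants $c$ and $C$ do not depend on $G$, $h$, or $K$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\mathbf C_\kappa$ for convolution with $h^{-D}\kappa(\cdot/h)$.

Integration by parts gives $D\int w=2s\int|\xi|^s(1-|\xi|^s)_+$. Hence the minimizer $h=h(v)$ in (2) satisfies

$$Qh^{2s}=vh^{-D}\int|\xi|^s(1-|\xi|^s)_+,\qquad \Pi(v)=vh^{-D}\int(1-|\xi|^s)_+. \tag{A.1}$$

For small $\eta>0$, put $u_\eta(\xi)=(1-\eta)\min\{\eta^{-1},(|\xi|^{-s}-1)_+\}$. Then

$$\int|\xi|^{2s}u_\eta\le(1-\eta)\int|\xi|^s(1-|\xi|^s)_+,\qquad \lim_{\eta\to0}\int\frac{u_\eta}{1+u_\eta}=\int(1-|\xi|^s)_+. \tag{A.2}$$

**Lemma A.1.** For any prior on $\{\|m\|_s^2\le Q\}$, $\mathcal R_G$ is at least the Bayes risk based on the contrasts $Y_{gi}-\bar Y_g$. Up to an error $o(h^{2s})$ as $h\to0$, the same holds for centered Gaussian priors with $\limsup\mathrm E\|m\|_s^2<Q$ whose covariance operators in $H^s$ have norm $O(h^D)$.

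*Proof.* By projection onto the parameter set, we may assume that $\|\widehat m\|_*\le C$. Give the $\alpha_g$ independent $\mathrm N(0,T)$ priors. As $T\to\infty$, the gene means become independent of $m$, the positions, and the contrasts in total variation. The loss is bounded, so the first claim follows. For the second claim, Gaussian concentration gives $\Pr(\|m\|_s^2>Q)\le C\exp(-ch^{-D})$. By the Cauchy–Schwarz inequality, this event contributes $o(h^{2s})$ to the Bayes risk. ∎

**Lemma A.2.** For every $\eta>0$, there is a radial $\kappa\in C_c^\infty$ with $\int\kappa^2\le(1+\eta)\int w$, and there are operators $\mathbf S_h$ on $L^2(\Omega)$, bounded uniformly in $h\le1$, such that

$$\mathbf S_h1=1,\qquad \|\mathbf S_hm-m\|^2\le(1+\eta)h^{2s}\|m\|_s^2 .$$

On an interior set $\mathbf S_h$ equals $\mathbf C_\kappa$, and on the remainder it is an orthogonal projection of rank $O(h^{1-D})$.

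*Proof.* Approximate $(1-|\xi|^s)_+$ by a smooth radial function $\mathcal F\kappa_0$ of compact support that equals 1 near 0 and satisfies $|1-\mathcal F\kappa_0|\le(1+\eta')|\xi|^s$. Cut off $\kappa_0$ smoothly at a large radius, and restore its moments of order less than $s$ by adding a small radial function in $C_c^\infty$. The change in the Fourier transform is small in $C^s$, and its derivatives of order less than $s$ vanish at 0. The resulting $\kappa$ therefore satisfies $|1-\mathcal F\kappa|\le(1+2\eta')|\xi|^s$. By Plancherel's theorem, $\|\mathbf C_\kappa m-m\|\le(1+2\eta')h^s\|m\|_s$.

Divide $\Omega$ into equal cubes of side comparable to $\eta'h$. Use $\mathbf C_\kappa$ on those cubes where it involves only points of $\Omega$. On the other $O(h^{1-D})$ cubes, project onto polynomials of degree less than $s$, with total error at most $C(\eta'h)^s\|m\|_s$. Now take $\eta'$ small. ∎

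For a rigid layout, let $\mathcal H=\bigoplus_jL^2(A_j,\pi_j\,du;\mathbb R^{I_j})$. Define $\nabla:L^2(\Omega)\to\mathcal H$ by

$$(\nabla f)_{ji}(u)=f(\tau_{ji}u)-I_j^{-1}\sum_{i'}f(\tau_{ji'}u).$$

Then $L=\nabla^*\nabla$ acts on the network of each $x$ as $L_x$. Fix $b$ exceeding the norms of all of these operators. Define a probability measure $\varrho$ on $[0,b]$ by

$$\int f\,d\varrho=\int_\Omega f(L_x)(x,x)\,dx,\qquad\text{so that}\qquad \bar r=\int\lambda^{-1}\,d\varrho(\lambda).$$

On $L^2(\mathbb R^2)$, the symbol $f(L)$ means restricting to $\Omega$, applying $f(L)$, and extending by 0.

Let $\widehat d\in\mathcal H$ equal $(Y_{gi}-\bar Y_g)_i$ on the cell of gene $g$. A cell of plate $j$ has area $1/(\pi_jG)$, so the covariance operator of $\widehat d$ is at most $G^{-1}$ times the identity. Moreover,

$$\|\mathrm E\widehat d-\nabla m\|^2\le CG^{-1}\|m\|_s^2. \tag{A.3}$$

Indeed, the cells lie in squares of side $a=CG^{-1/2}$ with bounded overlap. On such a square, the squared oscillation of $f$ is at most $C\int(|\partial f|^2+a^2|\partial^2f|^2)$ by the Sobolev inequality. Apply this to each $m\circ\tau_{ji}$ and sum over the cells.

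**Lemma A.3.** For radial $\kappa_1,\dots,\kappa_l\in C_c^\infty(\mathbb R^2)$ and polynomials $f_1,\dots,f_l$, we have the Szegő-type limit

$$\lim_{h\to0}h^2\operatorname{tr}\{\mathbf C_{\kappa_1}f_1(L)\cdots\mathbf C_{\kappa_l}f_l(L)\}=\int\prod_i\mathcal F\kappa_i\,d\xi\int\prod_if_i\,d\varrho .$$

*Proof.* A polynomial in $L$ has the form $\phi\mapsto\sum_\gamma a_\gamma(x)\phi(\gamma x)$. The sum is over finitely many $\gamma\in\Gamma$, and each $a_\gamma$ is bounded, supported in $\Omega$, and locally constant off finitely many lines. The operator in the lemma therefore has a kernel of order $h^{-2}$ with bounded support, and its trace is the integral of this kernel over the diagonal.

Fix $x$ outside a finite union of lines. For small $h$, every coefficient is constant on each disc of radius $O(h)$ on which it is evaluated. Radial convolutions commute with motions. Hence the kernel at $(x,x)$ equals

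$$h^{-2}\sum_\gamma a_\gamma(x)\,(\kappa_1*\cdots*\kappa_l)\{(\gamma x-x)/h\},$$

where the $a_\gamma$ now represent $(f_1\cdots f_l)(L)$. For almost every $x$, no element of $\Gamma$ other than the identity fixes $x$. Then only the identity term survives as $h\to0$, and its coefficient is $(f_1\cdots f_l)(L_x)(x,x)$. Dominated convergence completes the proof. ∎

### Proof of Theorem 1

Let $f$ be a polynomial with $\lambda f(\lambda)^2\le1$ on $[0,b]$, and put $V=\int f^2d\varrho$. By approximating $(\lambda+\epsilon)^{-1/2}$, we can make $V$ arbitrarily close to $\bar r$, or arbitrarily large if $\bar r=\infty$. Let $h=h(V/G)$ and fix $\eta>0$. By (A.2) and the density of $C_c^\infty$ in $H^s$, there is a radial $\kappa\in C_c^\infty$ such that $u=(\mathcal F\kappa)^2$ satisfies

$$\int|\xi|^{2s}u<\int|\xi|^s(1-|\xi|^s)_+,\qquad\int\frac u{1+u}\ge(1-\eta)\int(1-|\xi|^s)_+ .$$

Put $\mathbf A=\mathbf C_\kappa f(L)$, and take the prior $m=G^{-1/2}\mathbf Az$, where $z$ is Gaussian white noise. By Lemma A.3,

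$$\mathrm E\|m\|_s^2\sim G^{-1}Vh^{-2s-2}\int|\xi|^{2s}u,$$

which is less than $Q$ by (A.1). The covariance in $H^s$ has norm $O(G^{-1}h^{-2s})=O(h^2)$. Hence Lemma A.1 applies.

By (A.3), the information of the contrasts in a direction $z\in L^2$ is

$$G\|\mathrm E\widehat d\|^2\le(1+\eta)\langle L\mathbf Az,\mathbf Az\rangle+C_\eta h^2\|z\|^2 .$$

For large $G$, the posterior precision of $z$ is therefore at most $(1+\eta)(1+\mathbf A^*L\mathbf A)$. Removing the constant from the loss lowers the Bayes risk by at most the prior variance of $\int_\Omega m$, which is $O(G^{-1})$. Thus

$$\mathcal R_G\ge\frac{\operatorname{tr}\{1_\Omega\mathbf A(1+\mathbf A^*L\mathbf A)^{-1}\mathbf A^*\}}{(1+\eta)G}-o(h^{2s}).$$

The operators $\mathbf A^*L\mathbf A$ are uniformly bounded, and $\|\mathbf A\|_{\rm HS}^2=O(h^{-2})$. We may therefore approximate $(1+y)^{-1}$ uniformly by polynomials and apply Lemma A.3. The trace, multiplied by $h^2$, tends to

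$$\iint\frac{u(\xi)f(\lambda)^2}{1+u(\xi)\lambda f(\lambda)^2}\,d\xi\,d\varrho(\lambda)\ge V\int\frac u{1+u}.$$

By (A.1), $\liminf\mathcal R_G/\Pi(V/G)\ge(1-\eta)/(1+\eta)$. Let $\eta\to0$ and $V\to\bar r$. ∎

**Lemma A.4.** Assume condition 1 and that $\delta(k)>0$ for $0<|k|\le K$. Then

$$m=\text{constant}+\mathbf T_K\nabla m+\rho_K\ \text{ on }\Omega,\qquad\|\rho_K\|\le CK^{-s}\|m\|_s ,$$

where $\mathbf T_K=\mathbf T'+\mathbf U\mathbf D_K\mathbf T''$. The operators $\mathbf T'$, $\mathbf T''$, and $\mathbf U$ are bounded and independent of $K$. The operator $\mathbf D_K$ has one nonzero singular value, at most $1/\delta(k)$, for each $k\in\Lambda^*$ with $0<|k|\le K$.

*Proof.* Call a function *recoverable* if it is the image of $\nabla m$ under a fixed bounded operator into $L^2$. If a measurable map sends each $x$ to a point $y(x)$ within a bounded number of steps, then $m\{y(x)\}-m(x)$ is recoverable. To see this, partition the domain according to the finitely many possible sequences of motions. On each part, telescope along the path and use the fact that motions preserve area.

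Choose $\chi\in C_c^\infty$, supported in $\{|x|\le1/10\}$, with $\sum_{v\in\Lambda}\chi(x+v)=1$. Put

$$m_0(x)=\sum_{v\in\Lambda}\chi(x+v)m(x+v).$$

This function is $\Lambda$-periodic, and its $H^s$ norm on $\mathbb R^2/\Lambda$ is at most $C\|m\|_s$. On the disc $\{|x|\le1/10\}$, the difference

$$m_0(x)-m(x)=\sum_v\chi(x+v)\{m(x+v)-m(x)\}$$

is recoverable, because $x$ and $x+v$ can be joined inside $\{|y|\le1/5\}$ by boundedly many moves $\pm t_1,\pm t_2$.

Let $y(x)$ be a measurable choice of a point of the smaller disc within $\ell$ steps of $x$, and put $\mathbf U\phi=\phi\circ y$. This is a bounded operator from $L^2(\mathbb R^2/\Lambda)$ to $L^2(\Omega)$, and $m-\mathbf Um_0$ is recoverable. Write it as $\mathbf T'\nabla m$. Likewise, the functions $m_0(\cdot+t_j)-m_0$ are recoverable on the period cell spanned by $t_1,t_2$. Write their vector as $\mathbf T''\nabla m$.

For each $k$, choose $j=j(k)=j(-k)$ attaining the maximum in (4). Let $\mathbf D_K$ divide the $k$th Fourier coefficient of the $j$th component by $e_k(t_j)-1$ and sum the resulting series over $0<|k|\le K$. The divisor has modulus at least $4\delta(k)$. Finally, $\mathbf D_K\mathbf T''\nabla m$ differs from $m_0$ by its mean and by a Fourier tail of norm at most $CK^{-s}\|m\|_s$. ∎

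### Proof of Theorem 2

For (5), take $h=1/K$ and $\widehat m=\mathbf S_h\mathbf T_K\widehat d$. By Lemmas A.2 and A.4, $\|\mathbf S_h\mathbf T_K\nabla m-m\|_*\le CK^{-s}$. By (A.3) and the covariance bound for $\widehat d$, the remaining error has mean square at most

$$CG^{-1}\|\mathbf S_h\mathbf T_K\|_{\rm HS}^2\le CG^{-1}\Big\{K^2+\sum_{0<|k|\le K}\delta(k)^{-2}\Big\}.$$

This proves (5). Under condition 2, it gives $\mathcal R_G=O(G^{-s/(s+1)})$. Theorem 1 then shows that $\bar r<\infty$, and in particular $\varrho(\{0\})=0$.

For the constant, let $h=h(\bar r/G)$ and $K=a/h$, and take $\mathbf S_h$ from Lemma A.2 with a small $\eta$. Put $\mathbf W=1-L/b$ and $f_l(\lambda)=\{1-(1-\lambda/b)^l\}/\lambda$. Start from $\mathbf T_K\widehat d$, iterate $\phi\mapsto\phi+b^{-1}\nabla^*(\widehat d-\nabla\phi)$ a total of $l$ times, and smooth. The result is

$$\widehat m=(\mathbf E_1+\mathbf E_2)\widehat d,\qquad\mathbf E_1=\mathbf S_hf_l(L)\nabla^*,\qquad\mathbf E_2=\mathbf S_h\mathbf W^l\mathbf T_K .$$

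The operator $\mathbf W$ is a contraction that preserves constants, and $f_l(L)L=1-\mathbf W^l$. Hence

$$\|(\mathbf E_1+\mathbf E_2)\nabla m-m\|_*=\|\mathbf S_hm-m-\mathbf S_h\mathbf W^l\rho_K\|_*\le\big[\{(1+\eta)Q\}^{1/2}+Ca^{-s}\big]h^s. \tag{A.4}$$

Because $\lambda f_l^2\le1/\lambda$, Lemmas A.2 and A.3 give

$$\limsup h^2\|\mathbf E_1\|_{\rm HS}^2\le(1+\eta)\,\bar r\int w. \tag{A.5}$$

Next fix $H\ge1$, and split $\mathbf D_K$ according to whether $\delta(k)\ge1/H$. The first part has norm at most $H$. By condition 2, the second has squared Hilbert–Schmidt norm at most $CH^{2-p}K^2$. Therefore $\|\mathbf E_2\|_{\rm HS}^2\le CH^2\|\mathbf S_h\mathbf W^l\|_{\rm HS}^2+CH^{2-p}K^2$, and Lemma A.3 yields

$$\limsup h^2\|\mathbf E_2\|_{\rm HS}^2\le CH^2\int(1-\lambda/b)^{2l}\,d\varrho+Ca^2H^{2-p}. \tag{A.6}$$

Here $C$ does not depend on $a$, $H$, or $l$. Choose $a$ large, then $H$ large, and then $l$ large. Because $\varrho(\{0\})=0$, the right side of (A.6) can be made arbitrarily small.

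The integrated variance of $\widehat m$ is at most $G^{-1}\|\mathbf E_1+\mathbf E_2\|_{\rm HS}^2$. The discretization error (A.3) adds at most $CG^{-1/2}(\|\mathbf E_1\|+\|\mathbf E_2\|_{\rm HS})$ to the bias. Since $\|\mathbf E_1\|=O(1)$ and $G^{-1/2}h^{-1}\asymp h^s$, this is an arbitrarily small multiple of $h^s$. Combining (A.4)–(A.6) with (2) gives $\limsup\mathcal R_G/\Pi(\bar r/G)\le1$. Theorem 1 supplies the reverse inequality. ∎

### Proof of Theorem 3

Let $t_1,\dots,t_M$ be a basis of the translation subgroup, and let $\gamma_1,\dots,\gamma_q$ represent its cosets. Put $\psi_k=\sum_ie_k\circ\gamma_i$. For a generator $\tau$ of $\Gamma$, the motions $\gamma_i\tau$ are a permutation of the $\gamma_i$, each followed by a fixed translation in $\Gamma$. Hence

$$\sup|\psi_k\circ\tau-\psi_k|\le C\max_j\|k\cdot t_j\|_{\mathbb Z}. \tag{A.7}$$

For $k\ne0$, the $q$ frequencies in $\psi_k$ are distinct. Let $\phi_k$ be the real or the imaginary part of $\psi_k$, whichever has the larger sum of squared coefficients. That sum lies between $q/2$ and $q$. The frequencies of $\phi_k$ belong to the set $\mathcal O(k)$ of the $q$ rotations of $\pm k$. Fix $\chi\in C_c^\infty$ equal to 1 on $\Omega$.

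If $M\le2$, or if the $t_j$ do not span the plane, then the right side of (A.7) vanishes for some $k\ne0$. The functions $\pm c\chi\phi_k$ then give the same distribution of contrasts, and $\mathcal R_G$ is bounded away from 0.

Otherwise, let $t_1,t_2$ be independent and $M\in\{3,4\}$. Apply the pigeonhole principle to the points $(k\cdot t_j)_{j\ge3}$ modulo 1, for $k\in\Lambda^*$ with $|k|\le K/2$. For $\epsilon\le1$, it gives

$$\#\{k\in\Lambda^*:|k|\le K,\ \delta(k)\le\epsilon\}\ge cK^2\epsilon^{M-2}.$$

Fix a large $R$ and list the frequencies with $|k|\le K$ in increasing order of $\delta$. Retain $k$ if the distinct points of $\mathcal O(k)$ are at least $R$ from one another, from 0, and from the sets already retained. Boundedly many $k$ fail the first two requirements, and each retained $k$ excludes boundedly many others. For large $K$, we obtain $k_1,\dots,k_{\lfloor cK^2\rfloor}$ with

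$$\delta(k_i)\le\delta_i:=C(i/K^2)^{1/(M-2)}.$$

When $R$ is large, the Gram matrix of $R$-separated exponentials against a fixed smooth bump is diagonally dominant. Using one bump inside $\Omega$ and another covering the support of $\chi$, we get

$$\Big\|\sum a_i\phi_{k_i}\Big\|_*^2\ge c\sum a_i^2,\qquad\Big\|\chi\sum a_i\phi_{k_i}\Big\|_s^2\le CK^{2s}\sum a_i^2 .$$

Consider the hypercube $m=\chi\sum\pm a_i\phi_{k_i}$, with $a_i^2=c_0/(G\delta_i^2)$ and $c_0$ small. By (A.7), the contrasts at neighboring vertices have Kullback–Leibler divergence at most $Cc_0$, wherever the genes are placed.

The sum $\sum a_i^2$ has order $c_0K^4/G$ if $M=3$ and order $c_0K^2\log K/G$ if $M=4$. Take $K=G^{1/(2s+4)}$ and $K=(G/\log G)^{1/(2s+2)}$, respectively. Then $\sum a_i^2\asymp c_0K^{-2s}$, and the hypercube lies in the Sobolev ball. Project the estimator onto the span of the $\phi_{k_i}$ and apply Lemma A.1 and Assouad's lemma (Tsybakov 2009, chap. 2). This gives $\mathcal R_G\ge cK^{-2s}$. ∎

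### Proof of Theorem 4

*Lower bounds.* Let $a\le1$ be a proposed lower bound for the price. Put $n_0=n-aG$, $h=h(1/n_0)$, and $u=u_\eta$. Choose $\chi\in C_c^\infty$ equal to 1 on $\Omega$, with $\int\chi^2\le1+\eta$. Take the real Gaussian prior $m=\chi\sum_{k\in\mathbb Z^D}\vartheta_ke_k$, with uncorrelated coefficients and $\mathrm E|\vartheta_k|^2=u(hk)/n_0$. By (A.1) and (A.2), Lemma A.1 applies.

The $k$th diagonal entry of the information matrix of the contrasts is $n-\Sigma_k$, where

$$\Sigma_k=\frac1I\sum_g\Big|\sum_ie_k(X_{gi})\Big|^2 .$$

Given the positions, the posterior variance of $\vartheta_k$ is therefore at least $\{n-\Sigma_k+n_0/u(hk)\}^{-1}$. Put $\zeta=u/(1+u)$ and bound $1/y$ below by its tangent at $y=n_0/\zeta(hk)$. The Bayes risk given the positions is then at least

$$\frac1{n_0}\sum_k\zeta(hk)+\frac1{n_0^2}\sum_k\zeta(hk)^2(\Sigma_k-aG)-O(G^{-1}),$$

where the last term accounts for $k=0$. By (A.1) and (A.2), it follows that $\liminf P_G\ge a$, provided that for every $\eta$,

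$$\mathrm E\sum_k\zeta(hk)^2\Sigma_k\ge\{a-o(1)\}\,Gh^{-D}\int\zeta^2. \tag{A.8}$$

For a fixed placement distribution, expand the square in $\Sigma_k$. The function $h^D\sum_k\zeta(hk)^2e_k(x)$ converges boundedly to $1\{x\in\mathbb Z^D\}\int\zeta^2$. The cross terms therefore have nonnegative limits, and the diagonal terms give (A.8) with $a=1$.

For an arbitrary layout, let $F$ be as in the definition of $\Delta_D^{\rm LP}$. Since $\mathcal FF\ge0$, we have $F\le F(0)=1$, so $F(\xi)\le1\{|\xi|<1\}$. For any $R>0$ and any points $x_1,\dots,x_I$, Poisson summation gives

$$\sum_{|k|<R}\Big|\sum_ie_k(x_i)\Big|^2\ge\sum_kF(k/R)\Big|\sum_ie_k(x_i)\Big|^2=R^D\sum_{i,i'}\sum_{z\in\mathbb Z^D}\mathcal FF\{R(x_i-x_{i'}+z)\}\ge IR^D\mathcal FF(0).$$

The function $\zeta^2$ is continuous, radial, and nonincreasing, so it is a mixture of indicators of open balls. Hence (A.8) holds with $a=\mathcal FF(0)/V_D$. This value is at most 1, because $\Delta_D^{\rm LP}$ bounds the density of a saturated packing, which is at least $2^{-D}$. Optimizing over $F$ proves the lower bound in (c).

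*Upper bounds.* Identify $\Omega$ with the unit torus for the purpose of placing spots. Draw the genes independently from a translation-invariant distribution such that

$$I^{-1}\mathrm E\Big|\sum_ie_k(X_{gi})\Big|^2=\Sigma(hk),\qquad k\ne0,$$

where $\Sigma$ is a fixed continuous function with $\sup\Sigma<I$. Let $\mathbf N$ multiply the $k$th Fourier coefficient by $1/\{I-\Sigma(hk)\}$ for $k\ne0$, and annihilate constants. For $\phi\in L^2(\Omega)$, the statistic

$$G^{-1}\sum_{g,i}(Y_{gi}-\bar Y_g)(\mathbf N\phi)(X_{gi}) \tag{A.9}$$

is unbiased for $\langle m-\int_\Omega m,\phi\rangle$, by translation invariance. By the Cauchy–Schwarz inequality within genes, its variance is at most $G^{-1}\{1+I\operatorname{osc}(m)^2\}\langle\mathbf N\phi,\phi\rangle$, where osc denotes oscillation on $\Omega$.

First apply (A.9) to $G/\log G$ genes to estimate the averages of $m$ over a slowly refined partition into cubes. The Sobolev ball is equicontinuous, so the resulting step function $\bar m$ satisfies $\mathrm E\operatorname{osc}(m-\bar m)^2\to0$ uniformly. For the other genes, replace $Y_{gi}$ by $Y_{gi}-\bar m(X_{gi})$, take $\phi$ in (A.9) to be the kernel of $\mathbf S_h$ at $x$, and add $\mathbf S_h\bar m(x)$. Given $\bar m$, this estimator has mean $\mathbf S_hm$ up to a constant. Its expected integrated variance is at most

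$$\frac{1+o(1)}G\operatorname{tr}(\mathbf S_h\mathbf N\mathbf S_h^*)\le\frac{1+o(1)}{Gh^D}\int\frac{(\mathcal F\kappa)^2}{I-\Sigma}.$$

In Lemma A.2, $(\mathcal F\kappa)^2$ can be taken arbitrarily close to $w$ in $L^1$. Choose $h=h(v)$, where $v=\int w(I-\Sigma)^{-1}\big/\big(G\int w\big)$. Then (2) gives

$$\limsup P_G\le I-\int w\Big/\int\frac{w}{I-\Sigma}. \tag{A.10}$$

Independent uniform positions have $\Sigma=1$, which completes (a).

For (b), note that $\mathcal Fw(z)<0$ for some $z$. If $s=2$, then $\mathcal Fw(z)$ is a positive multiple of $J_{D/2+2}(2\pi|z|)/|z|^{D/2+2}$, which changes sign. If $s>2$, then $w=1-o(|\xi|^2)$ near 0, so $w$ is not a characteristic function. With probability $\epsilon$, place two copies at $X$ and $X+hz$, with $X$ uniform. Place all other copies independently and uniformly. Then $\Sigma(\xi)=1+(2\epsilon/I)\cos(2\pi\xi\cdot z)$, and the right side of (A.10) equals

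$$1+\frac{2\epsilon\,\mathcal Fw(z)}{I\int w}+O(\epsilon^2),$$

which is less than 1 for small $\epsilon$.

For (c), let $\Lambda$ be a densest lattice with minimum distance 1. Its covolume is $2^{-D}V_D/\Delta_D^{\rm lat}$. Let $B$ consist of the points of $\Lambda^*$ whose coordinates in a basis lie in $\{1,\dots,N\}$. Let $I$ be a multiple of $|B|$ exceeding $|B|$, and print each gene on $I/|B|$ independent uniform translates of $hB$. Then

$$\Sigma(\xi)=|B|^{-1}\Big|\sum_{x\in B}e_\xi(x)\Big|^2,$$

which is a $\Lambda$-periodic Fejér kernel of mean 1. As $I\to\infty$, the right side of (A.10) tends to $\int w\Sigma/\int w$. As $N\to\infty$, $\int w\Sigma$ tends to the covolume of $\Lambda$ times $\sum_{\xi\in\Lambda}w(\xi)$, and this sum is 1. Finally, $\int w\to V_D$ as $s\to\infty$. This proves the upper bound in (6). ∎

We use two results from Diophantine approximation. First, if $1,\beta_1,\dots,\beta_d$ is a basis of a real number field, then Perron's inequalities

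$$\max_j\|l\beta_j\|_{\mathbb Z}\ge c|l|^{-1/d},\qquad\Big\|\sum_j\nu_j\beta_j\Big\|_{\mathbb Z}\ge c|\nu|^{-d} \tag{A.11}$$

hold for all nonzero $l\in\mathbb Z$ and $\nu\in\mathbb Z^d$ (Schmidt 1980, chap. II). Second, for almost every $\beta$ and every $\eta>0$, there is $c>0$ such that

$$\Big\|\sum_{j=1}^3\nu_j\beta^j\Big\|_{\mathbb Z}\ge c|\nu|^{-3-\eta},\qquad\delta_\beta(l):=\max_{1\le j\le3}\|l\beta^j\|_{\mathbb Z}\ge c|l|^{-1/3-\eta} \tag{A.12}$$

for all nonzero $\nu$ and $l$. The first inequality is the theorem of Sprindžuk (1969). The second follows from it by Khintchine's transference principle (Schmidt 1980).

**Lemma A.5.**

(a) Suppose that $\delta(k)\ge c|k|^{-2/(M-2)}$ for $k\ne0$. Then the sum in (5) is $O(K^4)$ if $M=3$ and $O(K^2\log K)$ if $M=4$. If $M\ge5$, then condition 2 holds.

(b) If $M\ge5$, then condition 2 holds for almost all $t_3,\dots,t_M$.

(c) For almost every $\beta$, condition 2 holds for the eight vectors $\beta^jt_1,\beta^jt_2$, $0\le j\le3$.

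*Proof.* We take $p=5/2$ throughout.

(a) For $|k|\le K$, including $k=0$, the points $(k\cdot t_j)_{j\ge3}$ are $cK^{-2/(M-2)}$-separated modulo 1. By comparing volumes, the $i$th smallest value of $\delta(k)$ with $k\neq0$ is at least $c(i/K^2)^{1/(M-2)}$. Sum over $i\le CK^2$.

(b) Take $t_3,\dots,t_M$ independent and uniform modulo $\Lambda$, and put $Z_k=\delta(k)^{-5/2}$. These variables are identically distributed, with $\Pr(Z_k>z)\le Cz^{-6/5}$. Two of them are independent unless their indices are parallel, which occurs for $O(K^3)$ pairs with indices of length at most $K$. Truncating at $K^{1/4}$ and bounding the variance gives

$$\mathrm E\Big|K^{-2}\sum_{0<|k|\le K}(Z_k-\mathrm EZ_k)\Big|\le C(K^{-1/4}+K^{-1/20}).$$

This is summable over dyadic $K$, which proves the claim.

(c) Let $N(\epsilon)$ count the integers $|l|\le K$ with $\delta_\beta(l)\le\epsilon$, and put $v=(\beta,\beta^2,\beta^3)$. Majorize the condition on $lv$ by a product of three Fejér kernels, and majorize $1\{|l|\le K\}$ by $2\{1-|l|/(2K)\}_+$. For integer $K$, this gives

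$$N(\epsilon)\le C\epsilon^3\sum_{|\nu|_\infty\le1/\epsilon}\min\big\{K,\ K^{-1}\|\nu\cdot v\|_{\mathbb Z}^{-2}\big\}.$$

Take $\eta=1/100$ and $\epsilon_0=K^{-1/(3+\eta)}$. For $\epsilon\ge\epsilon_0$, the points $\nu\cdot v$ are $c/K$-separated modulo 1 by (A.12). Hence $N(\epsilon)\le CK\epsilon^3$.

The terms with $\delta_\beta(l)>\epsilon_0$ therefore contribute $O(K)$ to $\sum_{0<|l|\le K}\delta_\beta(l)^{-5/2}$. There are $O(K^{\eta/3})$ other terms, each $O(K^{5/6+5\eta/2})$ by (A.12). The whole sum is thus $O(K)$. Finally, $\delta(k)=\max\{\delta_\beta(k\cdot t_1),\delta_\beta(k\cdot t_2)\}$, so summing over the other coordinate gives condition 2. ∎

### Proof of Theorem 5

The rank is at most $M$, so the lower bounds in (a) follow from Theorems 1 and 3. Condition 1 holds whenever $t_1,t_2$ are parallel to the two axes and $\sum|t_j|\le1/100$. For $M=3$, take $t_3=2^{1/3}t_1+2^{2/3}t_2$. For $M=4$, take $t_3=\sqrt2\,t_1$ and $t_4=\sqrt2\,t_2$. By (A.11), Lemma A.5(a) applies in both cases, and (5) gives the stated orders. For $M\ge5$, use Lemma A.5(b) and Theorem 2.

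For (b), condition 2 is unchanged when all offsets are rescaled. By Theorem 2, $P_G\to2-1/\bar r$, so it remains to show that $\bar r\to1/(1-p_M)$ as $N\to\infty$. We use the identity $r(x)=\int_0^\infty e^{-zL_x}(x,x)\,dz$.

Almost surely the $u_j$ are linearly independent over $\mathbb Q$. For interior $x$, any fixed graph neighborhood of $x$ then agrees with that of $\mathbb Z^M$ for large $N$, and the conductances tend to $1/(2M)$. The integrand therefore converges to the return kernel of the unit-rate walk on $\mathbb Z^M$, whose integral is $1/(1-p_M)$.

To justify dominated convergence, tile $\Omega$ by squares of side $1/N$. Within each tile, addition of $t_3,t_4,t_5$ modulo $1/N$ defines a free action of $\mathbb Z^3$. Each such move takes at most three steps: add $t_j$, and subtract $t_1$ or $t_2$ as needed, subtracting first when the tile lies in the last column or row.

Every network is thus partitioned into copies of $\mathbb Z^3$ whose edges are paths of length at most three. Degrees are bounded, so each network edge lies on boundedly many of these paths. Summing the Sobolev inequality of $\mathbb Z^3$ over the copies gives $\|f\|_{\ell^6}^2\le C\langle L_xf,f\rangle$ for finitely supported $f$, uniformly in $N$ and almost all $x$. By the theorem of Varopoulos (1985), this inequality implies $e^{-zL_x}(x,x)\le\min(1,Cz^{-3/2})$, which is integrable. ∎

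### Proof of Theorem 6

Identify the plane with $\mathbb C$, and put $\omega=e^{\mathrm i\theta}$ and $\beta=\omega+\omega^{-1}$. For a rotation of order $q$, the translation subgroup is $\mathbb Z[\omega]t$, whose rank is Euler's function $\varphi(q)$. The rank is at most 2 in case (a), equals 4 in case (b), and is at least 6 in case (c). Theorem 3 gives (a) and the lower bound in (b).

In the remaining cases, $\theta$ may be assumed not to be a multiple of $\pi/2$. We verify condition 1, taking $t$ horizontal and short. Shifts bring any point to within $|t|$ of the vertical axis. One rotation then keeps it in $\Omega$, at a height of at most $|t|+|\cos\theta|/2$ in absolute value. Further shifts bring it into the inscribed disc.

Within that disc, a move by $\pm\omega^jt$ takes at most $2|j|+1$ steps: rotate, shift, and rotate back. While $|x|>1/10$, one of the moves $\pm t,\pm\omega t$ reduces $|x|^2$ by a fixed amount. Put $t_1=t$ and $t_2=\omega t$. The vectors $\beta^jt_1$ and $\beta^jt_2$ are integer combinations of the $\omega^it$. Hence any fixed finite list of them satisfies condition 1 when $t$ is short enough.

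For finite order $q$, the number $\beta$ has degree $d=\varphi(q)/2$. Use the $M=2d$ vectors with $0\le j<d$. By (A.11),

$$\delta(k)\ge c|k|^{-1/(d-1)}=c|k|^{-2/(M-2)} .$$

Lemma A.5(a) and Theorem 2 now give (b) and (c). Part (d) follows from Lemma A.5(c), because the inverse image of a null set under $\theta\mapsto2\cos\theta$ is null. ∎
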